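\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LP}{\mathcal{LP}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Zero-Crossing Counts and the Maximal Set of Scale-Space Kernels for One Dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luxemburg and Damelin proved that a scale invariant family of smooth integrable kernels satisfies a pointwise monotonicity inequality exactly when it consists of fractional derivatives of a Gaussian. In this article we obtain the same kernels, up to translation, from a count of zero crossings alone and with no smoothness assumption. It is enough that the number of zero crossings of a filtered periodic signal never increases when the scale is multiplied by $\lambda$, for a set of ratios $\lambda>1$ with $\sum\lambda^{-2}=\infty$. No set of ratios with a convergent sum is enough. We also describe all kernels which have this property for one given ratio. The proofs rest on an extension of Schoenberg's theorem on variation diminishing convolutions to an arbitrarily narrow band of frequencies.
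\end{abstract}

\section{Introduction}

In the scale-space method a signal is filtered at many scales, and the zero crossings of the outputs are arranged in a tree \cite{Wi}. The method requires that zero crossings are not created as the scale becomes coarser. Luxemburg and Damelin \cite[Theorem 4.1]{LD} expressed this requirement by a differential inequality, imposed at every point and every scale. They showed that the scale invariant integrable kernels satisfying it are the fractional derivatives of a Gaussian. In this article we only \emph{count} zero crossings, and we solve the following problems.

\noindent (I) For a real integrable kernel $h$, let $\Sigma(h)$ be the set of $\lambda>1$ such that filtering a periodic signal with $h(x/\lambda)$ never gives more zero crossings per period than filtering it with $h(x)$. Our main result, Theorem \ref{main}, says that
\[
\sum_{\lambda\in\Sigma(h)}\lambda^{-2}=\infty
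\]
if and only if $h$ is a translate of one of the kernels of \cite{LD}. We also determine every set that can occur as $\Sigma(h)$. For instance, the ratios $\sqrt2,\sqrt3,\sqrt4,\dots$ force a fractional derivative of a Gaussian, and the ratios $2,3,4,\dots$ do not.

\noindent (II) In the same theorem we describe all $h$ for which $\Sigma(h)$ contains one prescribed ratio. This is the maximal set of kernels when the scales form a geometric progression, as they usually do in computations.

\noindent (III) We compare two arbitrary kernels. In Corollary \ref{two} we show that $g_2$ never gives more zero crossings than $g_1$ if and only if $\hat g_1(\omega)=\Psi(i\omega)\hat g_2(\omega)$ for a Laguerre--P\'olya function $\Psi$. This follows from Theorem \ref{band}, whose proof is the main work of the paper.

\noindent (IV) The weak monotonicity condition of \cite{LD} was shown there to hold for their kernels, but no converse was given. We find all kernels that satisfy it (Corollary \ref{weak}).

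\noindent (V) In Section 5 we treat families that are not scale invariant, and signals in $L_2(\RR)$.

For (I) and (II) the axioms are\\
(*) linearity and translation invariance,\\
(*) scale invariance and integrability of the kernel,\\
(*) monotonicity of the number of zero crossings.\\
We do not assume smoothness, symmetry, positivity, a semi-group law, or anything about the zeros of $\hat h$.

Let us recall the earlier work. Uniqueness theorems for the Gaussian go back to Babaud, Witkin, Baudin and Duda \cite{BWBD} and to Yuille and Poggio \cite{YP}; see also \cite{WX} and, for band-limited signals, \cite{AST}. Like \cite{LD}, these papers concern a continuously varying scale. The counting condition goes back to Schoenberg \cite{Sch}, who found all kernels $g$ such that $f*g$ never has more sign changes than $f$ itself. Lindeberg \cite{L90} brought this theorem into scale-space theory and combined it with the semi-group axiom to single out the Gaussian. He later used it to construct the time-causal limit kernel and its derivatives \cite{L16,L25}, which are examples for (II).

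Schoenberg's theorem does not compare two \emph{filtered} signals $f*g_1$ and $f*g_2$, unless one assumes that the second arises from the first by a convolution which diminishes sign changes on all inputs. In our setting the quotient $\hat g_2/\hat g_1$ may be unbounded, and it may be defined only on a short interval away from the origin. If $\hat g_1(0)=0$, as for all kernels of \cite{LD} other than the Gaussian, then no nonzero periodic output has constant sign, so positivity arguments cannot be started. We use instead band-pass signals with a zero of very high order. To our knowledge Theorems \ref{main} and \ref{band} are new.

\section{Conditions for a Linear Scale-Space}

A \emph{kernel} is a nonzero real function in $L_1(\RR)$. Its Fourier transform is $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$. As in \cite{LD}, a \emph{scale invariant family} has the form
\begin{equation}\label{family}
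g(x,\rho)=\zeta(\rho)h(x\rho),\qquad \rho>0,
\end{equation}
where $h$ is a kernel and $\zeta(\rho)$ is real and nonzero. The scale is $1/\rho$. Put $\phi(\cdot,\rho)=f*g(\cdot,\rho)$. The \emph{strong monotonicity condition} of \cite{LD} asks that, for all $f\in L_2(\RR)$,
\begin{equation}\label{strong}
\phi_\rho\phi_{xx}<0\quad\text{wherever }(\phi_\rho,\phi_{xx})\ne(0,0).
\end{equation}
Their \emph{weak monotonicity condition} asks that
\begin{equation}\label{weakc}
\phi_\rho\phi_{xx}<0\quad\text{wherever }\phi_x=0\text{ and }(\phi_\rho,\phi_{xx})\ne(0,0).
\end{equation}

We now state the condition which replaces them. A \emph{test signal} is a finite sum
\[
u(x)=\sum_j\re\big(c_je^{i\omega_jx}\big)
\]
with commensurable frequencies $\omega_j\ge0$. Thus it is a real trigonometric polynomial of arbitrary period. We continue it to complex $x$ as an entire function. Let $S(u)$ be the number of its sign changes per period, with $S(0)=0$. For $u\not\equiv0$ let $Z(u)$ be the number of its real zeros per period, counted with multiplicity. Whenever several signals are compared, a common period is used.

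For two kernels we write $g_2\preceq g_1$ if
\begin{equation}\label{count}
S(f*g_2)\le S(f*g_1)\quad\text{for every test signal } f.
\end{equation}
With $h_\lambda(x)=\lambda^{-1}h(x/\lambda)$, so that $\hat h_\lambda(\omega)=\hat h(\lambda\omega)$, we define
\[
\Sigma(h)=\{\lambda>1:\ h_\lambda\preceq h\}.
\]
For the family \eqref{family} and any $\rho$, we have $g(\cdot,\rho/\lambda)\preceq g(\cdot,\rho)$ exactly when $h_\lambda\preceq h$.

\noindent\textbf{Remark}: Condition \eqref{strong} implies \eqref{weakc}, and we show in Corollary \ref{weak} that \eqref{weakc} implies $\Sigma(h)=(1,\infty)$. Condition \eqref{count} says nothing about intermediate scales, and it allows zero crossings to appear in one place if as many disappear in another.

\noindent\textbf{Remark}: We use periodic signals because for some kernels every nonzero output in $L_2(\RR)$ has infinitely many sign changes. Theorem \ref{line} shows that, under a condition at $\omega=0$, signals in $L_2(\RR)$ define the same relation $\preceq$.

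\section{Review of Entire Functions and Trigonometric Polynomials}

Let $M(a,b,z)$ be Kummer's function. The kernels of \cite{LD} are built from
\[
\Lambda^e_p(x)=\frac1{\sqrt{2\pi}}M\Big(\frac{p+1}2,\frac12,-\frac{x^2}2\Big),\qquad
\Lambda^o_p(x)=\frac x{\sqrt{2\pi}}M\Big(\frac{p+2}2,\frac32,-\frac{x^2}2\Big).
\]
The function $\Lambda_0^e$ is the Gaussian. For $p>0$ both functions are integrable, and their Fourier transforms are nonzero real multiples of $|\omega|^pe^{-\omega^2/2}$ and $i\,\mathrm{sign}(\omega)|\omega|^pe^{-\omega^2/2}$ respectively \cite[Section 3]{LD}. Hence a kernel has the form
\begin{equation}\label{LDform}
h(x)=\alpha\Lambda_p^e(ax-b)+\beta\Lambda_p^o(ax-b),
\end{equation}
with real $\alpha,\beta,b$, with $a>0$ and $p\ge0$, and with $\beta=0$ if $p=0$, exactly when
\begin{equation}\label{LDhat}
\hat h(\omega)=\kappa\,\omega^pe^{-\omega^2/(2a^2)-ib\omega/a},\qquad\omega>0,
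\end{equation}
where $\kappa\ne0$ is complex, and is real if $p=0$. We always understand \eqref{LDform} with these restrictions.

The \emph{Laguerre--P\'olya class} $\LP$ consists of the entire functions
\begin{equation}\label{LP}
\Psi(z)=cz^ke^{-\gamma z^2+\delta z}\prod_j(1-z/r_j)e^{z/r_j},
\end{equation}
where $c\neq0$, $\delta$ and $r_j\ne0$ are real, $k\ge0$ is an integer, $\gamma\ge0$ and $\sum r_j^{-2}<\infty$. The product may be finite or empty. Note that $\Psi(i\omega)\ne0$ for real $\omega\ne0$. We will use the following classical result \cite[Chapter VIII]{Le}.

\begin{prop}\label{levin}
If polynomials without zeros in the open upper half-plane converge locally uniformly in $\CC$ to a function which is not identically zero, then the limit is $e^{-\gamma z^2}$ times an entire function of genus at most one, for some $\gamma\ge0$.
\end{prop}

A test signal with period $2\pi n$ and highest frequency $k/n$ has exactly $2k$ complex zeros per period. If $u_t\to u$ as $t\to0$, with frequencies in a fixed finite commensurable set, then for small $t$
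\begin{equation}\label{semi}
S(u)\le S(u_t),\qquad\text{and}\qquad Z(u_t)\le Z(u)\ \text{ if }u\not\equiv0.
\end{equation}
The second inequality follows from Hurwitz's theorem. We write $D=d/dx$, and define $\Psi(D)$ on test signals by $\Psi(D)e^{i\omega x}=\Psi(i\omega)e^{i\omega x}$. The next lemma is standard.

\begin{lemma}\label{rolle}
If $\Psi\in\LP$ and $u$ is a test signal, then $S(u)\le S(\Psi(D)u)$.
\end{lemma}
\begin{proof}
For real $r$ the function $(e^{-rx}u)'$ changes sign between any two consecutive sign changes of $u$. Thus $S(u)\le S((D-r)u)$, and the lemma holds for polynomials in $\LP$. In general write $\Psi=z^k\Psi_0$ with $\Psi_0(0)\ne0$. By \eqref{LP}, $\Psi_0$ is a limit of real polynomials $P_j$ whose zeros are real and nonzero. Put $v=\Psi(D)u$. Then $P_j(D)^{-1}v\to D^ku$, so for large $j$ we have $S(u)\le S(D^ku)\le S(P_j(D)^{-1}v)\le S(v)$.
\end{proof}

We also need a quantitative form of the Sturm--Hurwitz theorem. The proof is the usual orthogonality argument; see \cite{EN} for the history of that theorem.

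\begin{lemma}\label{sturm}
Let $0\le A<B$ be integers, let $u(x)=\sum_{A<|k|\le B}u_ke^{ikx/n}$ be real, and let $J$ be a closed interval of length less than $2\pi n$, possibly a point. If
\[
2\cdot4^A\max_J|u|<|u_B|,
\]
then $u$ has at least $2A+1$ sign changes on $\RR/2\pi n\ZZ$ outside $J$.
\end{lemma}
\begin{proof}
Suppose there are at most $2A$. Adding a point of $J$ if their number is odd, we get points $x_1,\dots,x_{2l}$ with $l\le A$. For a suitable sign, $w(x)=\pm\prod_j2\sin\frac{x-x_j}{2n}$ satisfies $wu\ge0$ outside $J$. It is a trigonometric polynomial of degree $l$ in $x/n$, its highest coefficient has modulus one, and $|w|\le4^A$. The mean of $wu$ is zero. So the mean of $|wu|$ is twice the mean of the negative part of $wu$, and is at most $2\cdot4^A\max_J|u|$. But $wu$ has a Fourier coefficient of modulus $|u_B|$, a contradiction.
\end{proof}

We now introduce our band-pass signals. Fix an integer $K\ge1$. For $n\ge1$ put
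\[
\omega_j=K+\frac jn\quad(1\le j\le n),\qquad Q(z)=\prod_{j=1}^n(z^2+\omega_j^2),\qquad N=2(K+1)n.
\]
For a function $\Theta$ defined at the zeros of $Q$, let
\[
E[\Theta](x)=\sum_{Q(z)=0}\frac{\Theta(z)e^{zx}}{Q'(z)},\qquad E=E[1].
\]
We suppress the dependence on $n$. If $\Theta(\bar z)=\overline{\Theta(z)}$, then $E[\Theta]$ is a test signal. It has period $2\pi n$, which is the period we use for counting. Unless it vanishes identically, it has at most $N$ complex zeros per period.

\begin{lemma}\label{Elem}
There is $C>1$, depending only on $K$, such that:
\begin{itemize}
\item[(a)] $Q'(\pm i\omega_j)=\pm i(-1)^{j-1}/d_j$, where $C^{-n}\le d_j\le C^n$.
\item[(b)] $E(x)=x^{2n-1}/(2n-1)!+O(x^{2n})$ as $x\to0$, and all zeros of $E$ are real.
\item[(c)] If $R\ge2K+2$, then $|Q(z)|\ge(R^2/2)^n$ for $|z|=R$, and
\[
|E(x)|\le Re^{R|x|}(2/R^2)^n,\qquad x\in\CC.
\]
\end{itemize}
\end{lemma}
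\begin{proof}
We have
\[
Q'(i\omega_j)=2i\omega_j(-1)^{j-1}\frac{(j-1)!\,(n-j)!}{n^{n-1}}\prod_{l\ne j}(\omega_l+\omega_j).
\]
The fraction lies between $(2e)^{-n}$ and $1$, which proves (a). The bound for $Q$ in (c) is immediate. The formula
\[
E(x)=\frac1{2\pi i}\int_{|z|=R}\frac{e^{zx}}{Q(z)}\,dz
\]
gives the rest of (c) and the expansion in (b). By Lemma \ref{sturm} with $A=Kn$ and $J=\{0\}$, we get $Z(E)\ge(2n-1)+(2Kn+1)=N$. So all zeros of $E$ are real.
\end{proof}

\section{Multiple Parameter Scale-Space}

\begin{theorem}\label{main}
Let $h$ be any nonzero real function in $L_1(\RR)$.

\noindent i) The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_{\lambda\in\Sigma(h)}\lambda^{-2}=\infty$;
\item[(b)] $\Sigma(h)=(1,\infty)$;
\item[(c)] $h(x)=\alpha\Lambda_p^e(ax-b)+\beta\Lambda_p^o(ax-b)$ for some real $\alpha,\beta,b$, some $a>0$ and some $p\ge0$, with $\beta=0$ if $p=0$.
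\end{itemize}

\noindent ii) The other sets which occur as $\Sigma(h)$ are exactly the subsets of $(1,\infty)$ that are closed under multiplication and satisfy $\sum\lambda^{-2}<\infty$. Each of them occurs for an even, positive, smooth kernel. Consequently, for $\Sigma_0\subset(1,\infty)$, the inclusion $\Sigma_0\subset\Sigma(h)$ implies (c) for all kernels $h$ if and only if $\sum_{\lambda\in\Sigma_0}\lambda^{-2}=\infty$.

\noindent iii) A given $\lambda>1$ belongs to $\Sigma(h)$ if and only if
\begin{equation}\label{oneratio}
\hat h(\omega)=\frac{\omega^pP(\omega)}{\Omega(i\omega)}\exp\Big(-\frac{k(\log\omega+i\pi/2)^2}{2\log\lambda}\Big),\qquad\omega>0.
\end{equation}
Here $p$ is real, $k\ge0$ is an integer, and $P$ is a continuous complex function with $P(\lambda\omega)\equiv P(\omega)$ or $P(\lambda\omega)\equiv-P(\omega)$. The function $\Omega\in\LP$ has $\Omega(0)=1$, and for each zero $r$ of $\Omega$ the number $\lambda r$ is a zero of at least the same multiplicity.
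\end{theorem}

The proof depends on the following theorem. For $U\subset(0,\infty)$ and $m:U\to\CC$, define a linear operator $T$ by $Te^{i\omega x}=m(\omega)e^{i\omega x}$ and $Te^{-i\omega x}=\overline{m(\omega)}e^{-i\omega x}$ for $\omega\in U$. It commutes with taking real parts.

\begin{theorem}\label{band}
Let $U\subset(0,\infty)$ be open, and let $m:U\to\CC$ be continuous and not identically zero. Suppose that $S(Tv)\le S(v)$ for every test signal $v$ which has its frequencies in $U$ and has no multiple real zero. Then there is $\Psi\in\LP$ such that $m(\omega)\Psi(i\omega)=1$ for all $\omega\in U$.
\end{theorem}

We begin with three reductions. First,
\begin{equation}\label{SZ}
S(Tv)\le Z(v)
\end{equation}
for every test signal $v\not\equiv0$ with frequencies in $U$. Indeed, let $\omega$ be a frequency of $v$. The signal $v+\re(se^{i\omega x})$ has a multiple real zero only if $s$ lies on the curve $x\mapsto e^{-i\omega x}(-v(x)+iv'(x)/\omega)$, which has area zero. Let $s\to0$ off this curve and use \eqref{semi}.

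Second, if $\omega<\omega'$ lie in $U$ and $m(\omega)=0$, then $m(\omega')=0$. Otherwise we may move $\omega'$ slightly to make the two frequencies commensurable. Then $v=\cos\omega x+t\cos\omega'x$ violates \eqref{SZ} for small $t\ne0$.

Third, fix any $\omega_*\in U$ with $m(\omega_*)\ne0$, and put $\Phi_*=1/m(\omega_*)$. Take a large integer $K$ and change the unit of $x$ so that $\omega_*=K+2$. By continuity we can arrange that
\begin{equation}\label{narrow}
[K,K+2]\subset U,\qquad |1/m(\omega)-\Phi_*|\le|\Phi_*|/4\quad\text{on }[K,K+2].
\end{equation}
For $\omega\in[K,K+2]$ let $\Phi(i\omega)=1/m(\omega)$ and $\Phi(-i\omega)=\overline{\Phi(i\omega)}$. Let $\Phi_n$ be the real polynomial of degree less than $2n$ which agrees with $\Phi$ at the zeros of $Q$, and let $F=E[\Phi]$. Then $TF=E$. The next three lemmas are stated in this setting.

\begin{lemma}\label{key}
For each compact $U_0\subset U$, the numbers
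\[
\epsilon_n=\max\big\{|1-m(\omega)\Phi_n(i\omega)|:\ \omega\in U_0,\ \omega>K,\ n\omega\in\ZZ\big\}
\]
satisfy $\epsilon_n^{1/n}\to0$. (The maximum of the empty set is $0$.)
\end{lemma}
\begin{proof}
The expression vanishes for $\omega\le K+1$, so let $\omega\in U_0$ satisfy $\omega>K+1$ and $n\omega\in\ZZ$. Put $\Theta(z)=Q(i\omega)/(z-i\omega)$. For $s\in\CC$ define test signals of period $2\pi n$ by
\begin{align*}
u&=E+\re\big(s\,m(\omega)(e^{i\omega x}+E[\Theta])\big),\\
v&=F+\re\big(se^{i\omega x}+s\,m(\omega)E[\Phi\Theta]\big).
\end{align*}
Then $Tv=u$. Lagrange's formula gives $E[\Phi\Theta](0)=-\Phi_n(i\omega)$, and so
\begin{equation}\label{vzero}
v(0)=F(0)+\re\big(s(1-m(\omega)\Phi_n(i\omega))\big).
\end{equation}
We will show that $v$ has so many real zeros that $v(0)$ must be very small.

\emph{Step 1: $Z(v)\ge N$.} The function $e^{i\omega x}+E[\Theta]$ is the sum of all residues of $\Theta(z)e^{zx}/Q(z)$. Since $\Theta/Q=O(|z|^{-2n-1})$, it vanishes to order $2n$ at $x=0$. Hence $u=x^{2n-1}/(2n-1)!+O(x^{2n})$. By Lemma \ref{sturm}, $u$ has at least $2Kn+1$ sign changes per period away from $0$. Choose real $c_1,\dots,c_{2n-1}$ so that, with $c_0=1$, the polynomial
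\[
\sum_{k=0}^{2n-1}c_k\frac{y^{2n-1-k}}{(2n-1-k)!}
\]
has $2n-1$ simple real zeros. Put $u_t=u+\sum_{k\ge1}c_kt^kE^{(k)}$ and $v_t=v+\sum_{k\ge1}c_kt^kF^{(k)}$. As $t\to0$, the function $t^{1-2n}u_t(ty)$ tends to this polynomial. So $S(u_t)\ge(2n-1)+(2Kn+1)=N$ for small $t>0$. Since $Tv_t=u_t$, \eqref{semi} and \eqref{SZ} give $Z(v)\ge Z(v_t)\ge N$.

\emph{Step 2: for small $s$, all zeros of $v$ in a wide strip are real.} Step 1 with $s=0$ shows that all zeros of $F$ are real. Thus each of $|E|$ and $|F|$ is the modulus of its highest coefficient times a product $\prod_{l=1}^N|2\sin\frac{x-x_l}{2n}|$ with real $x_l$. For $|\im x|\ge n$ each factor is at least $2\sinh\frac12>1$. Also $|\Theta|\le n(\max U_0)^{2n}$ at the zeros of $Q$. By Lemma \ref{Elem}(a) there is therefore $C_1>1$, independent of $n$, $\omega$ and $s$, such that
\begin{align}
|E|,\ |F|&\ge C_1^{-n}&&\text{for }|\im x|\ge n,\label{low}\\
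|E|,\ |F|&\le C_1^n,\quad|v-F|\le|s|C_1^n&&\text{for }|\im x|\le2n.\label{up}
\end{align}
From now on let $|s|\le(2C_1^2)^{-n}$. Then
\begin{equation}\label{close}
|v-F|\le2^{-n}\min(|E|,|F|)\qquad\text{for }n\le|\im x|\le2n.
\end{equation}
Apply Rouch\'e's theorem in the variable $w=e^{ix/n}$ on the annulus $e^{-2}<|w|<e^2$. It shows that $v$ has exactly $N$ zeros per period in the strip $|\im x|<2n$. By Step 1 they are all real.

\emph{Step 3: comparison with $E$ on a segment.} By Lemma \ref{Elem}(a),
\[
F(n(\pi+iy))=i(-1)^{Kn-1}\sum_{j=1}^nd_j\big(\Phi(-i\omega_j)e^{n\omega_jy}-\Phi(i\omega_j)e^{-n\omega_jy}\big).
\]
The same formula with $1$ in place of $\Phi$ holds for $E$. For $1\le y<2$, the quotient $F/E$ at this point is thus a convex combination of the numbers $\Phi(-i\omega_j)$, up to an error $O(e^{-2n})$. By \eqref{narrow} and \eqref{close}, for large $n$,
\begin{equation}\label{seg}
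\big|(v/E)(n(\pi+iy))-\overline{\Phi_*}\big|\le|\Phi_*|/2,\qquad1\le y<2.
\end{equation}

\emph{Step 4: $|v(0)|^{1/n}\to0$.} Let $\omega$ and $s$ depend on $n$ in any way allowed above. By Step 2 and Lemma \ref{Elem}(b), the functions $n^{-1}\log|v(nX)|$ and $n^{-1}\log|E(nX)|$ are harmonic in the strip $\Pi=\{0<\im X<2\}$. By \eqref{low}--\eqref{close} they are bounded above on $\Pi$, and bounded below at $X=\pi+i$, uniformly in $n$. By Harnack's inequality they are locally uniformly bounded in $\Pi$.

By \eqref{seg} we can choose a holomorphic branch of
\[
H_n(X)=n^{-1}\log\big(v(nX)/E(nX)\big)
\]
in $\Pi$ which is $O(1/n)$ on the segment $\pi+i[1,2)$. The real parts of the $H_n$ are locally uniformly bounded. By the Borel--Carath\'eodory inequality so are the $H_n$. Vitali's theorem now gives $H_n\to0$ throughout $\Pi$.

Fix $R\ge2K+2$. By Lemma \ref{Elem}(c) and symmetry in the real axis,
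\[
\limsup_{n\to\infty}n^{-1}\log|v(nX)|\le\log(2e/R^2)
\]
for all nonreal $X$ with $|X|=1/R$. The functions $n^{-1}\log|v(nX)|$ are subharmonic, and by \eqref{up} they are uniformly bounded above on this circle. The sub-mean value inequality and Fatou's lemma give the same bound at $X=0$. Since $R$ is arbitrary, $|v(0)|^{1/n}\to0$.

Finally, take for $\omega$ a point where the maximum $\epsilon_n$ is attained. Apply Step 4 once with $s=0$, and once with $|s|=(2C_1^2)^{-n}$ and $s(1-m(\omega)\Phi_n(i\omega))\ge0$. By \eqref{vzero}, $\epsilon_n\le(2C_1^2)^n(|v(0)|+|F(0)|)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{entire}
There is a real entire function $\Psi$ such that $m(\omega)\Psi(i\omega)=1$ for all $\omega\in U$ with $\omega\ge K$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{key} with $U_0=[K,K+2]$. The polynomial $\Phi_{2n}-\Phi_n$ has degree less than $4n$, and it is $O(\epsilon_n+\epsilon_{2n})$ at the $4n$ points $\pm i(K+j/n)$, $1\le j\le2n$. The Lagrange basis polynomials of these points have numerators of modulus at most $(R+K+2)^{4n}$ on $|z|\le R$. Their denominators have modulus at least
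\[
(j-1)!\,(2n-j)!/n^{2n-1}\ge(2e)^{-2n}.
\]
Hence $\max_{|z|\le R}|\Phi_{2n}-\Phi_n|^{1/n}\to0$ for each $R$. So the sequence $\Phi_{2^l}$ converges locally uniformly to a real entire function $\Psi$. If $\omega\in U$ is a dyadic rational greater than $K$, then Lemma \ref{key} with $U_0=\{\omega\}$ gives $m(\omega)\Psi(i\omega)=1$. The remaining $\omega$ follow by continuity.
\end{proof}

\begin{lemma}\label{real}
All zeros of $\Psi$ are real.
\end{lemma}
\begin{proof}
Suppose $\Psi(z_0)=0$ with $\im z_0>0$. By Lemma \ref{entire}, $z_0\notin i[K,K+1]$. Hence $C_0^{-n}\le|Q(z_0)|\le C_0^n$ for some $C_0>1$. With $C$ from Lemma \ref{Elem}, choose $\eta>0$, and then $R>\max(|z_0|,2K+2)$, so that
\begin{equation}\label{choice}
4^K\eta\,C_0C<1,\qquad2/R^2<\eta/C_0,
\end{equation}
and so that $\Psi$ has no zero on $|z|=R$. Let $Y$ be the monic real polynomial whose zeros are those of $\Psi$ in $|z|<R$, with multiplicity, and let $d$ be its degree. Then $G=Y/\Psi$ is holomorphic and has no zeros on $|z|\le R$. Put $q(z)=(z-z_0)(z-\bar z_0)$ and $Y_n=Y(1+\eta^n/q)$. This is again a monic real polynomial of degree $d$. For large $n$ consider
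\[
v=E[Y_n]=Y_n(D)E,\qquad u=Tv=E[G(1+\eta^n/q)].
\]

We first bound $S(u)$ from above. We have $v=x^k/k!+O(x^{k+1})$ with $k=2n-1-d$. For small $t>0$, the signal $v_t=v+t\cos\omega_1x$ has $k$ zeros near $0$, asymptotic to the roots of $x^k/k!+t=0$. At least $k-2$ of them are not real. By \eqref{semi} and \eqref{SZ},
\begin{equation}\label{upperS}
S(u)\le S(Tv_t)\le Z(v_t)\le N-k+2=2Kn+d+3.
\end{equation}

For the lower bound let $J=[0,(d+5)\pi/\im z_0]$, which does not depend on $n$. For real $x$ the residue theorem gives
\[
u(x)=\frac1{2\pi i}\int_{|z|=R}\frac{G(z)(1+\eta^n/q(z))e^{zx}}{Q(z)}\,dz-2\eta^n\re\frac{G(z_0)e^{z_0x}}{q'(z_0)Q(z_0)}.
\]
On $J$ the integral is $O((2/R^2)^n)$. By the second inequality in \eqref{choice},
\[
u(x)=\frac{c\,\eta^n}{|Q(z_0)|}\Big(e^{x\re z_0}\cos(x\im z_0+\theta_n)+o(1)\Big)
\]
uniformly on $J$, with a fixed $c>0$ and real $\theta_n$. Thus for large $n$ the signal $u$ has at least $d+4$ sign changes in $J$, and $\max_J|u|=O((\eta C_0)^n)$. The highest coefficient of $u$ has modulus $d_n|G(i(K+1))|(1+o(1))$, where $d_n\ge C^{-n}$. By the first inequality in \eqref{choice}, Lemma \ref{sturm} applies with $A=Kn$ when $n$ is large. It gives $2Kn+1$ more sign changes outside $J$. So $S(u)\ge2Kn+d+5$, contrary to \eqref{upperS}.
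\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
To control the growth of $\Psi$ we use Jensen polynomials, following the method of P\'olya and Schur \cite{PS}. Put $c=K+1$. Fix an integer $k\ge1$ and a real $\theta$. For an integer $l>k$ let
\[
u(x)=\cos(cx+\theta)\prod_{j=1}^kl\sin\frac{x-t_j}l .
\]
This test signal has its frequencies in $(K,K+2)$, and for almost all real $t_1,\dots,t_k$ its zeros are all real and simple. The signal $v=\Psi(D)u$ has the same highest frequency, and $Tv=u$. By \eqref{SZ}, all zeros of $v$ are real.

Let $t_j\to0$ and then $l\to\infty$. The function $(l\sin(x/l))^ke^{icx}$ is the $k$th central difference quotient of $z\mapsto e^{zx}$ at $z=ic$, with step $2i/l$. Its image under $\Psi(D)$ therefore converges, locally uniformly for $x\in\CC$, to
\[
W(x)=\partial_z^k\big(\Psi(z)e^{zx}\big)\big|_{z=ic}=e^{icx}J_k(x),\qquad
J_k(x)=\sum_{j=0}^k\binom kj\Psi^{(j)}(ic)x^{k-j}.
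\]
Here $J_k\not\equiv0$, since $\Psi(ic)\ne0$. Write $W^*(x)=\overline{W(\bar x)}$. By Hurwitz's theorem, $e^{i\theta}W+e^{-i\theta}W^*$ has only real zeros. As this holds for all real $\theta$, we have $|W|\ne|W^*|$ throughout the lower half-plane. Since $|W|>|W^*|$ far down the imaginary axis, this inequality holds in the whole lower half-plane, and $J_k$ has no zeros there. Consequently the polynomials
\[
(z/k)^kJ_k(k/z)=\sum_{j=0}^k\binom kjk^{-j}\Psi^{(j)}(ic)z^j
\]
have no zeros in the upper half-plane. As $k\to\infty$ they converge locally uniformly to $\Psi(ic+z)$. By Proposition \ref{levin} and a translation, $\Psi(z)$ is $e^{-\gamma z^2}$ times a function of genus at most one, with $\gamma\ge0$. Since $\Psi$ is real and has only real zeros, it has the form \eqref{LP}.

We return to the original unit of $x$. For each $\omega_*\in U$ with $m(\omega_*)\ne0$ we have found $\Psi\in\LP$ with $m(\omega)\Psi(i\omega)=1$ on $U\cap[\omega_*,\infty)$. Any two of these functions agree on a segment, so they coincide. By the second reduction, the sets $U\cap[\omega_*,\infty)$ cover $U$.
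\end{proof}

\begin{cor}\label{two}
Let $g_1,g_2$ be kernels, or more generally nonzero finite real measures. Then $g_2\preceq g_1$ if and only if there is $\Psi\in\LP$ such that
\[
\hat g_1(\omega)=\Psi(i\omega)\hat g_2(\omega),\qquad\omega\in\RR.
\]
The function $\Psi$ is unique.
\end{cor}
\begin{proof}
If $\Psi$ exists, then $f*g_1=\Psi(D)(f*g_2)$ and Lemma \ref{rolle} applies. Conversely, let $g_2\preceq g_1$ and $U=\{\omega>0:\hat g_1(\omega)\ne0\}$. Taking $f=\cos\omega x$ shows that $\hat g_2=0$ on $(0,\infty)\setminus U$. So $m=\hat g_2/\hat g_1$ is not identically zero on $U$. Every test signal $v$ with frequencies in $U$ equals $f*g_1$ for a test signal $f$ with the same frequencies, and then $Tv=f*g_2$. Theorem \ref{band} gives the identity for $\omega>0$. Conjugation and continuity give it for $\omega\le0$. Uniqueness holds because $\hat g_2\neq0$ on an interval.
\end{proof}

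\noindent\textbf{Remark}: When $g_1$ is the unit mass at $0$, this is the periodic form of Schoenberg's theorem \cite{Sch}. Another related result is P\'olya's description of the analytic multipliers which preserve the reality of the zeros of Fourier integrals \cite{Po}. In Theorem \ref{band} only frequencies in $U$ are available, and analyticity is part of the conclusion.

\begin{proof}[Proof of Theorem \ref{main}]
By Corollary \ref{two}, $\lambda\in\Sigma(h)$ if and only if
\begin{equation}\label{ref}
\hat h(\omega)=\Psi_\lambda(i\omega)\hat h(\lambda\omega)
\end{equation}
for some $\Psi_\lambda\in\LP$. It suffices to check this for $\omega>0$. We write $c_\lambda z^{k_\lambda}$ for the lowest term in the Taylor series of $\Psi_\lambda$.

We start with iii). Let $L(\omega)$ be the exponential factor in \eqref{oneratio}. It satisfies $L(\omega)=\lambda^{k/2}(i\omega)^kL(\lambda\omega)$. So \eqref{oneratio} implies \eqref{ref} with
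\[
\Psi_\lambda(z)=\pm\lambda^{k/2-p}z^k\,\Omega(\lambda z)/\Omega(z).
\]
This function is in $\LP$ by \eqref{LP} and the condition on the zeros of $\Omega$. Conversely, assume \eqref{ref}. Put $k=k_\lambda$, write $\Psi_\lambda=c_\lambda z^k\Psi_0$, and define
\begin{equation}\label{Omega}
\Omega(z)=\prod_{j\ge1}\Psi_0(z/\lambda^j).
\end{equation}
By \eqref{LP} the product converges to a function in $\LP$ with $\Omega(0)=1$. We have $\Omega(\lambda z)=\Psi_0(z)\Omega(z)$, which gives the condition on the zeros. Define $p$ by $|c_\lambda|=\lambda^{k/2-p}$, and define $P$ by \eqref{oneratio}. Then \eqref{ref} becomes $P(\lambda\omega)=\mathrm{sign}(c_\lambda)P(\omega)$. This proves iii).

We turn to i). If (c) holds, then \eqref{LDhat} gives \eqref{ref} for every $\lambda>1$, with
\[
\Psi_\lambda(z)=\lambda^{-p}\exp\big(-(\lambda^2-1)z^2/(2a^2)+(\lambda-1)bz/a\big).
\]
So (c) implies (b), and clearly (b) implies (a).

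Assume (a). Then $\Sigma(h)$ is not contained in the set of powers of one number. Therefore the multiplicative group it generates is dense in $(0,\infty)$. For $\lambda,\mu\in\Sigma(h)$, computing $\hat h(\omega)/\hat h(\lambda\mu\omega)$ in two ways gives
\begin{equation}\label{cocycle}
\Psi_\lambda(z)\Psi_\mu(\lambda z)=\Psi_\mu(z)\Psi_\lambda(\mu z).
\end{equation}
The lowest terms show that $\lambda^{k_\mu}=\mu^{k_\lambda}$. If some $k_\mu$ were positive, every $\lambda\in\Sigma(h)$ would be a power of $\mu^{1/k_\mu}$. Hence all $k_\lambda$ are zero.

Fix $\mu\in\Sigma(h)$, and let $\Omega$ be the function \eqref{Omega} for the ratio $\mu$. Thus $c_\mu\Omega(\mu z)=\Psi_\mu(z)\Omega(z)$. For $\lambda\in\Sigma(h)$, the function $\Psi_\lambda(z)\Omega(z)/\Omega(\lambda z)$ is holomorphic near $0$. By \eqref{cocycle} it is unchanged when $z$ is replaced by $\mu z$. So it is constant, that is,
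\begin{equation}\label{cob}
\Psi_\lambda(z)\Omega(z)=c_\lambda\Omega(\lambda z),\qquad\lambda\in\Sigma(h).
\end{equation}
If $\Omega$ had a zero $r$, then $\lambda r$ would be a zero for every $\lambda\in\Sigma(h)$. By (a), this contradicts $\sum r_j^{-2}<\infty$. Hence $\Omega(z)=e^{-\gamma z^2+\delta z}$.

Put $H(\omega)=\hat h(\omega)\Omega(i\omega)$. By \eqref{ref} and \eqref{cob}, $H(\omega)=c_\lambda H(\lambda\omega)$ for $\lambda\in\Sigma(h)$. Choose $\omega_0>0$ with $H(\omega_0)\ne0$. The continuous function $t\mapsto H(t\omega_0)/H(\omega_0)$ is real and multiplicative on a dense subgroup of $(0,\infty)$. So it equals $t^p$ for a real $p$, and
\[
\hat h(\omega)=\kappa\,\omega^pe^{-\gamma\omega^2-i\delta\omega},\qquad\omega>0.
\]
Since $\hat h$ is bounded, $p\ge0$. Since $\hat h$ vanishes at infinity, $\gamma>0$. If $p=0$, then $\kappa=\hat h(0)$ is real. This is \eqref{LDhat}, and (c) follows.

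It remains to prove ii). By \eqref{ref}, $\Sigma(h)$ is closed under multiplication, and by i) its sum is finite unless $\Sigma(h)=(1,\infty)$. Conversely, let $\Sigma\subset(1,\infty)$ be closed under multiplication, possibly empty, with a finite sum. Put $\Gamma=\Sigma\cup\{1\}$ and
\[
\Omega(z)=e^{-z^2}\prod_{r\in\Gamma}(1-z^2/r^2),\qquad\hat h(\omega)=1/\Omega(i\omega).
\]
Then $h$ is the density of the sum of a Gaussian variable and of independent two-sided exponential variables with summable variances. So $h$ is even, positive and smooth. By \eqref{ref}, a number $\lambda>1$ lies in $\Sigma(h)$ exactly when $\Omega(\lambda z)/\Omega(z)\in\LP$. This means $\lambda\Gamma\subset\Gamma$, which is equivalent to $\lambda\in\Sigma$. Finally, any set $\Sigma_0$ with a finite sum lies in such a $\Sigma$. Indeed, the sum of $r^{-2}$ over all finite products $r$ of its elements is at most $\prod_{\lambda\in\Sigma_0}(1-\lambda^{-2})^{-1}<\infty$.
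\end{proof}

We now return to the conditions of \cite{LD}. To give them a meaning, call the family \eqref{family} \emph{regular} if $g_x$ and $g_{xx}$ lie in $L_1\cap L_2$ and the map $\rho\mapsto g(\cdot,\rho)$ is continuously differentiable in $L_1\cap L_2$.

\begin{cor}\label{weak}
For a regular family \eqref{family}, condition \eqref{weakc} implies $\Sigma(h)=(1,\infty)$. It holds if and only if
\[
g(x,\rho)=\rho^{p+1}\big(\alpha\Lambda^e_p(ax\rho-b)+\beta\Lambda^o_p(ax\rho-b)\big)
\]
with parameters as in \eqref{LDform}. Condition \eqref{strong} holds if and only if, in addition, $b=0$.
\end{cor}
\begin{proof}
We adapt the linear algebra of \cite[Lemma 4.2]{LD}. At a fixed point $(x,\rho)$, the quantities $\phi_x,\phi_{xx},\phi_\rho$ are linear functionals of $f$. The first two are independent, as one sees from the Fourier transform. By \eqref{weakc}, the restrictions of $\phi_\rho$ and $\phi_{xx}$ to $\{\phi_x=0\}$ have the same null space and opposite signs. Hence $g_\rho=-A(\rho)g_{xx}+B(\rho)g_x$ with $A>0$, that is,
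\[
\partial_\rho\hat g=(A\omega^2+iB\omega)\hat g.
\]
Evaluating at a frequency $\omega\neq0$ where $\hat g\ne0$ shows that $A$ and $B$ are continuous. So for $\rho_1>\rho_2$ we have $\hat g(\omega,\rho_1)=e^{\gamma\omega^2+i\delta\omega}\hat g(\omega,\rho_2)$ with $\gamma>0$ and $\delta$ real. By Lemma \ref{rolle}, $\Sigma(h)=(1,\infty)$. By Theorem \ref{main}, $\hat h$ has the form \eqref{LDhat}. The quotient $\hat g(\omega,\rho_1)/\hat g(\omega,\rho_2)$ tends to $1$ as $\omega\to0$, and therefore $\zeta(\rho)\rho^{-p-1}$ is constant.

Conversely, for the stated kernels \eqref{LDhat} gives
\[
\phi_\rho=-\frac{\phi_{xx}}{a^2\rho^3}+\frac{b\,\phi_x}{a\rho^2}.
\]
This implies \eqref{weakc}, and it implies \eqref{strong} when $b=0$. If $b\ne0$, a signal with $\phi_{xx}=0\ne\phi_x$ at some point violates \eqref{strong}.
\end{proof}

\section{Properties of Convolution Kernels}

We first drop scale invariance. The next theorem shows that continuity in the parameter already forces Gaussian smoothing between any two scales. It needs neither the semi-group axiom of \cite{L90} nor an initial condition.

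\begin{theorem}\label{cont}
Let $g(\cdot,\rho)$ be kernels indexed by an interval, such that $\hat g(\omega,\rho)$ is continuous in $\rho$ for each $\omega$. Then $g(\cdot,\rho_2)\preceq g(\cdot,\rho_1)$ for all $\rho_2<\rho_1$ if and only if for all $\rho_2<\rho_1$ there are real $c\ne0$, $\gamma\ge0$ and $\delta$ with
\[
\hat g(\omega,\rho_2)=c\,e^{-\gamma\omega^2-i\delta\omega}\hat g(\omega,\rho_1).
\]
\end{theorem}
\begin{proof}
Sufficiency follows from Corollary \ref{two}. For necessity, the same corollary attaches to each interval $I=[\rho_2,\rho_1]$ a function $\Psi_I\in\LP$ with $\hat g(\omega,\rho_1)=\Psi_I(i\omega)\hat g(\omega,\rho_2)$. We must show that $\Psi_I$ has no zeros. The set of $\omega>0$ with $\hat g(\omega,\rho)\ne0$ does not depend on $\rho$. Fix two of its points $\omega<\omega'$.

Suppose $\Psi_I(r)=0$. If $I'$ and $I''$ are the two halves of $I$, then $\Psi_I=\Psi_{I'}\Psi_{I''}$. By bisection we find intervals $I_j$, shrinking to a point, with $\Psi_{I_j}(r)=0$. The modulus of each factor in \eqref{LP} is nondecreasing along the positive imaginary axis, so
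\[
\Big|\frac{\Psi_{I_j}(i\omega')}{\Psi_{I_j}(i\omega)}\Big|^2\ge\frac{r^2+\omega'^2}{r^2+\omega^2}>1.
\]
By continuity in $\rho$ the left side tends to $1$, a contradiction.
\end{proof}

Next we consider signals of finite energy. For a continuous real function $u$, let $V(u)\le\infty$ be the number of its sign changes on the whole line. We use the direct half of Schoenberg's theorem \cite{Sch,HW}: if $\Psi_0\in\LP$ and $\Psi_0(0)=1$, then $1/\Psi_0(i\omega)$ is the Fourier transform of a probability measure $\nu$, and $V(\nu*v)\le V(v)$ for all bounded continuous $v$.

\begin{theorem}\label{line}
For two kernels $g_1,g_2$ consider the condition
\begin{equation}\label{Vcond}
V(f*g_2)\le V(f*g_1)\quad\text{for all bounded real }f\in L_2(\RR).
\end{equation}
\begin{itemize}
\item[(i)] If $g_2\preceq g_1$, then \eqref{Vcond} holds.
\item[(ii)] The converse is true if, for some $q\ge0$, both $|\omega|^q$ and $\hat g_2(\omega)$ are $O(|\hat g_1(\omega)|)$ as $\omega\to0$.
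\end{itemize}
In particular, if $|\hat h(\omega)|$ lies between two positive multiples of $|\omega|^q$ near $0$, then Theorem \ref{main} i) and iii) hold with $\Sigma(h)$ defined by \eqref{Vcond}.
\end{theorem}
\begin{proof}
(i) Let $\Psi=cz^k\Psi_0$, with $\Psi_0(0)=1$, be given by Corollary \ref{two}. Put $u=f*g_2$ and $v=f*g_1$. Then $cu^{(k)}=\nu*v$, so $V(u^{(k)})\le V(v)$. Since $u$ and $u^{(k)}$ are in $L_2$, the derivatives $u^{(j)}$ with $j<k$ tend to zero at infinity. The mean value theorem then gives $V(u^{(j)})\le V(u^{(j+1)})$.

(ii) We may take $q$ to be an odd integer. Define $w$ by $\hat w=|\omega|^q\psi(\omega)$, where $\psi$ is real, even, smooth, compactly supported and equal to $1$ near $0$. Integration by parts gives $w(x)\sim cx^{-q-1}$ as $|x|\to\infty$, with $c\ne0$. Let
\[
\chi=\chi_0^2*e^{-\sqrt{|x|}},\qquad\chi_0(x)=\prod_{j\ge1}\frac{\sin(j^{-3/2}x)}{j^{-3/2}x}.
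\]
The transform of $\chi_0$ has compact support. The factors with $j^{3/2}\le|x|/2$ show that $\chi_0(x)=O(e^{-c'|x|^{2/3}})$ for some $c'>0$. Hence $\hat\chi$ has compact support, and $\chi(x)$ lies between two positive multiples of $e^{-\sqrt{|x|}}$. Both $w$ and $\chi$ are entire.

Let $U=\{\omega>0:\hat g_1(\omega)\ne0\}$ and $m=\hat g_2/\hat g_1$. Let $v$ be a test signal with frequencies in $U$ and no multiple real zero, and let $u=Tv$. We claim that $S(u)\le S(v)$, and we may assume $u\not\equiv0$. For $\tau,L>0$ put
\[
v_L(x)=v(x)\chi(x/L)+e^{-\sqrt\tau}w(x/L).
\]
For large $L$ the quotient $\hat v_L/\hat g_1$, taken as $0$ where $\hat v_L=0$, is bounded and has compact support. So $v_L=f*g_1$ for a bounded real $f\in L_2$. Since $m$ is continuous on $U$ and bounded near $0$, Fourier inversion gives
\[
(f*g_2)(x)=u(x)\chi(x/L)+O(e^{-\sqrt\tau})+o(1)\qquad(L\to\infty),
\]
uniformly in $x$. The constant in the $O$ term does not depend on $\tau$ or $L$.

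Cut the line into cells of one period each, at points where $uv\ne0$. Fix $0<\epsilon<1$, take $\tau$ large, and then take $L$ large. There are three regions.

If $|x|\le(1-\epsilon)\tau L$, then $v_L/\chi(x/L)$ is close to $v$ in the $C^1$ norm, and $(f*g_2)/\chi(x/L)$ is uniformly close to $u$. So in each cell of this region $v_L$ has exactly $S(v)$ zeros, and $f*g_2$ has at least $S(u)$ sign changes.

If $|x|\ge(1+\epsilon)\tau L$, the second term of $v_L$ is larger in modulus than the first, and $v_L$ has no zeros.

In each remaining cell $v_L$ has at most $C_v$ zeros, where $C_v$ is twice the number of complex zeros of $v$ per period. Otherwise take a sequence of exceptional cells with $L\to\infty$ and translate them to a fixed cell. A subsequence of the translates of $v_L$ converges locally uniformly in $\CC$ to $c_1v+c_2$ with $c_1>0$. This limit has at most $C_v$ zeros in a closed cell, which contradicts Hurwitz's theorem.

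We insert these counts in \eqref{Vcond}, divide by $L$ and let $L\to\infty$. This gives $(1-\epsilon)S(u)\le(1-\epsilon)S(v)+2\epsilon C_v$, and the claim follows as $\epsilon\to0$.

Finally, $\hat g_2=0$ on $(0,\infty)\setminus\overline U$. Otherwise there is a real Schwartz function $f$, with $\hat f(0)=0$, such that $f*g_1=0$ and $f*g_2\ne0$. Then $f*g_2$ has integral zero and changes sign, contrary to \eqref{Vcond}. It follows that $m\not\equiv0$. Theorem \ref{band} now gives $\hat g_1(\omega)=\Psi(i\omega)\hat g_2(\omega)$ on a dense subset of $(0,\infty)$, hence everywhere. By Corollary \ref{two}, $g_2\preceq g_1$.
\end{proof}

\noindent\textbf{Remark}: The last statement of Theorem \ref{line} covers every kernel with a nonzero moment $\int x^jh(x)\,dx$ that converges absolutely. Some condition at $\omega=0$ is needed in (ii). If $\hat h(\omega)=e^{-\omega^2-1/\omega^2}$ and $f\ne0$, then $f*h$ is nonzero and is the $k$th derivative of a function in $L_2$ for every $k$. By Rolle's theorem $V(f*h)=\infty$. So \eqref{Vcond} holds trivially for $g_1=h$ and $g_2=h_\lambda$, while \eqref{ref} shows that $\Sigma(h)$ is empty.

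\section{Examples}

Formula \eqref{ref} makes it easy to compute $\Sigma(h)$.

\noindent\textbf{1)} For $h(x)=1/\cosh^2x$ we have $\hat h(\omega)=\pi\omega/\sinh(\pi\omega/2)$. The only candidate for $\Psi_\lambda(z)$ is $\sin(\lambda\pi z/2)/(\lambda\sin(\pi z/2))$. Hence $\Sigma(h)=\{2,3,4,\dots\}$. This one kernel shows that the exponent $2$ in Theorem \ref{main} cannot be lowered.

\noindent\textbf{2)} Up to a dilation, Lindeberg's time-causal limit kernel \cite{L16} is given by $\hat h(\omega)=\prod_{j\ge1}(1+i\omega\lambda^{-j})^{-1}$. This is \eqref{oneratio} with $k=p=0$ and $P=1$. Here $\Sigma(h)=\{\lambda,\lambda^2,\dots\}$, so at every other ratio some signal gains zero crossings.

\noindent\textbf{3)} The log-Gabor kernel \cite{Fi} has $\hat h(\omega)=\exp(-(\log|\omega|)^2/(2s^2))$. The quotient $\hat h(\omega)/\hat h(\lambda\omega)$ is a multiple of $|\omega|^{(\log\lambda)/s^2}$, and the exponent must be an even integer. So $\Sigma(h)=\{e^{2js^2}:j\ge1\}$. In particular the case $k>0$ of \eqref{oneratio} does occur. For $2s^2=\log2$ the number of zero crossings never increases along dyadic scales.

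\noindent\textbf{4)} If $h$ has compact support, then $\Sigma(h)$ is empty. Indeed, $\hat h$ is entire of exponential type, and \eqref{ref} would hold on $\CC$. A zero $\omega_0\ne0$ of $\hat h$ would give zeros $\omega_0\lambda^{-j}$ accumulating at $0$. So $\hat h(\omega)=c\,\omega^ke^{c'\omega}$, which does not tend to zero at both ends of the real line.

\section{Conclusion}

We summarize what the count of zero crossings determines.

\noindent(a) Up to translation, the fractional derivatives of the Gaussian are the only integrable kernels for which the count is monotone in the scale. Monotonicity along a set of ratios gives the same conclusion exactly when $\sum\lambda^{-2}$ diverges on that set (Theorem \ref{main}).

\noindent(b) For a single ratio the maximal set of kernels is larger. It consists of the kernels whose transforms have the form \eqref{oneratio}.

\noindent(c) A cascade structure between two scales need not be assumed. It follows from the count in the form $\hat g_1(\omega)=\Psi(i\omega)\hat g_2(\omega)$, however narrow the pass band of the kernels is (Corollary \ref{two}). For continuous families the cascade is Gaussian (Theorem \ref{cont}).

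\noindent(d) The maximal set for the weak monotonicity condition of \cite{LD} has exactly one more parameter than the maximal set for their strong condition. This parameter is a shift proportional to the scale (Corollary \ref{weak}).

\end{document}
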